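\documentclass[letterpaper,10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.15in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{ass}[thm]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\MP}{\mu_{\mathrm{MP}_\gamma}}
\newcommand{\NC}{\mathrm{NC}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Var}{Var}

\title{\textsc{Eigenvalue distribution of the Hadamard product of randomly permuted matrices in a quadratic regime}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
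Let $X\in\R^{n\times d}$ and $Y\in\R^{n\times p}$ be arbitrary deterministic matrices whose entries have mean square tending to one, and let $\Pi$ be a uniform permutation matrix. When $\frac{n}{dp}\to\gamma>0$ and $d,p\to\infty$, we show that the empirical spectral distribution of $\frac1dXX^\top\odot\frac1p\Pi YY^\top\Pi^\top$ converges to the Marchenko--Pastur law of shape $\gamma$ if and only if both matrices are approximate tight frames with rows of equal length and at least one is incoherent on average. For symmetric factors that need not be positive, under bounds on their entries, rows and operator norms, we give necessary and sufficient conditions for convergence to the freely infinitely divisible law whose free cumulants are products of rescaled traces of the factors. Both results hold for any fixed number of factors. For independent matrices with i.i.d.\ centered entries, it follows that a finite variance suffices for almost sure convergence.
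\end{abstract}

\section{Introduction and main results}

Sample covariance matrices go back to Wishart \cite{Wis28}, and their global spectrum in high dimension was found by Marchenko and Pastur \cite{MP67}. If $X\in\R^{n\times d}$ has i.i.d.\ entries of mean zero and variance one and $\frac nd\to\gamma$, the empirical eigenvalue distribution of $\frac1dXX^\top$ converges to
\[
\MP(\dd x)=\Big(1-\frac1\gamma\Big)_+\delta_0(\dd x)+\frac{\sqrt{(\lambda_+-x)(x-\lambda_-)}}{2\pi\gamma x}\,\one_{[\lambda_-,\lambda_+]}(x)\,\dd x,
\qquad \lambda_\pm=(1\pm\sqrt\gamma)^2 .
\]
This is the law whose $r$-th free cumulant is $\gamma^{r-1}$.

The Hadamard product $(A\odot B)_{ij}=A_{ij}B_{ij}$ of two Gram matrices appears in the neural tangent kernel \cite{JGH18} of a two-layer network. Its spectrum is nontrivial when the sample size is comparable to the product of the input dimension and the width \cite{BP25}. With this motivation, Abou Assaly and Benigni \cite{AB25} studied $\frac1dXX^\top\odot\frac1pYY^\top$ for independent matrices with i.i.d.\ standardized entries having four moments. They proved convergence in probability to $\MP$ when $\frac{n}{dp}\to\gamma$ and $\frac pd\to a>0$, and almost sure convergence when all moments are finite. They left open whether the fourth moment is needed. Benigni and Zaklani \cite{BZ26} then treated any fixed number of factors with independent rows, allowing correlations inside a row under a summability condition on fourth cumulants.

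These products are Gram matrices of tensor products of rows. They are therefore related to the tensor models of \cite{AHH12,CYY22} and to the theory of independent samples with concentrated quadratic forms \cite{BZ08,Yas16}, where local laws are now available \cite{MM26}. Hadamard products of patterned random matrices were considered in \cite{BM14}. In all these works the data are random. Closer in spirit to ours are the results on random subsets of a deterministic incoherent tight frame \cite{HZG17,MMP21,Kun23}, in which a fixed fraction of the vectors of a single frame is kept.

In this note the factors are deterministic, and the only randomness is in the way their rows are matched. Fix $k\geqslant2$ and let $\Pi_1,\dots,\Pi_k$ be independent uniform $n\times n$ permutation matrices. Given real symmetric $n\times n$ matrices $A_1,\dots,A_k$, we set
\begin{equation}\label{eq:M}
M=\Pi_1A_1\Pi_1^\top\odot\dots\odot\Pi_kA_k\Pi_k^\top,\qquad \mu_n=\frac1n\sum_{i=1}^n\delta_{\lambda_i(M)} .
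\end{equation}
Omitting $\Pi_1$ does not change the law of $\mu_n$. Each factor comes with a dimension $d_\ell=d_\ell(n)\in\mathbb N$.

\begin{ass}\label{ass:dim}
As $n\to\infty$,
\[
\gamma_n:=\frac{n}{d_1\cdots d_k}\to\gamma\in(0,\infty)\qquad\text{and}\qquad\theta_\ell:=\frac{d_\ell}{n}\to0\quad\text{for every }\ell .
\]
\end{ass}

For $k=2$ the second condition says that $d_1,d_2\to\infty$, with no constraint on their ratio. We begin with Gram matrices, for which we only fix the scale. We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ for the operator, Frobenius and trace norms.

\begin{ass}\label{ass:gram}
For every $\ell$, $A_\ell=\frac1{d_\ell}X_\ell X_\ell^\top$ with $X_\ell\in\R^{n\times d_\ell}$ and $\frac{1}{nd_\ell}\|X_\ell\|_F^2\to1$.
\end{ass}

For $X\in\R^{n\times d}$ with rows $x_1,\dots,x_n$, let $S=\frac1nX^\top X$ and $N_i(\eps)=\#\{j:|\langle x_i,x_j\rangle|>\eps\|x_i\|\|x_j\|\}$. Define
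\begin{gather*}
\alpha(X)=\frac1n\sum_{i=1}^n\Big|\frac{\|x_i\|^2}{d}-1\Big|,\qquad \beta(X)=\frac1d\|S-I_d\|_1,\\
\chi(X)=\inf\Big\{\eps>0:\ N_i(\eps)>\eps\frac nd\ \text{ for at most $\eps n$ indices $i$}\Big\}.
\end{gather*}
Thus $\alpha=\beta=0$ means that the rows form a tight frame of vectors of length $\sqrt d$. Such a frame always has $N_i(\eps)\leqslant\eps^{-2}n/d$. The incoherence condition $\chi\to0$ asks that this $O(n/d)$ be $o(n/d)$ for most rows.

\begin{thm}\label{thm:gram}
Let $X_1,\dots,X_k$ be deterministic. Under Assumptions \ref{ass:dim} and \ref{ass:gram}, $\mu_n$ converges weakly in probability to $\MP$ if and only if
\begin{equation}\label{eq:crit}
\max_\ell\alpha(X_\ell)\to0,\qquad\max_\ell\beta(X_\ell)\to0,\qquad\min_\ell\chi(X_\ell)\to0 .
\end{equation}
In that case the convergence is almost sure.

The equivalence also holds when $(X_1,\dots,X_k)$ is random, with any joint law, and independent of the permutations. The limits in Assumption \ref{ass:gram} and in \eqref{eq:crit} are then taken in probability.
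\end{thm}

If the $X_\ell$ are independent and all but at most one have exchangeable rows, the permutations do not affect the law of $\mu_n$. The criterion then applies to $\bigodot_\ell\frac1{d_\ell}X_\ell X_\ell^\top$ itself, which includes the model of \cite{AB25}.

Only one factor has to be incoherent. For instance, let $X_2$ consist of the vectors $\sqrt{d_2}\,e_j$, each repeated $n/d_2$ times, so that $\alpha=\beta=0$ and $\chi=1$. Pairing it with any $X_1$ for which $\alpha,\beta,\chi\to0$ gives $\MP$, although the tensor products of rows are dependent and their quadratic forms do not concentrate. Pairing it with another repeated basis does not give $\MP$. The condition $\theta_\ell\to0$ cannot be dropped: if $X_1$ is a single column of ones and $X_2$ is Gaussian, then $M$ is a Wishart matrix while $\beta(X_2)\not\to0$.

We now turn to factors which may be indefinite and of any rank. Write $A_\ell^{[r]}=\theta_\ell^{\,r-1}A_\ell^r$ for $r\geqslant1$.

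\begin{ass}\label{ass:sym}
The matrices $A_\ell$ are deterministic and symmetric, and there is $C>0$ such that
\begin{equation}\label{eq:bounds}
\max_{i,j}|(A_\ell)_{ij}|\leqslant C,\qquad\theta_\ell\|A_\ell\|\leqslant C,\qquad\max_i\theta_\ell\sum_{j}(A_\ell)_{ij}^2\leqslant C .
\end{equation}
The limits $c_{\ell,r}=\lim_n\frac1n\Tr A_\ell^{[r]}$ exist for all $r\geqslant1$.
\end{ass}

A Gram matrix satisfies \eqref{eq:bounds} when $\|x_i\|^2/d$ and $\|S\|$ are bounded. Given \eqref{eq:bounds}, the limits always exist along a subsequence. Set
\begin{equation}\label{eq:kappa}
\kappa_r=\gamma^{r-1}\prod_{\ell=1}^kc_{\ell,r}=\lim_{n\to\infty}\frac1n\Tr\big(n^{1-k}A_1\otimes\dots\otimes A_k\big)^r .
\end{equation}
The matrix in parentheses has bounded norm, so $(\kappa_{r+2})_{r\geqslant0}$ is the moment sequence of a finite positive measure with compact support. By the free L\'evy--Khintchine theorem \cite[Lecture 13]{NS06}, there is a compactly supported, freely infinitely divisible law $\mu_\kappa$ with free cumulants $\kappa_r$. Explicitly,
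\begin{equation}\label{eq:momcum}
\int x^q\,\dd\mu_\kappa=\sum_{\tau\in\NC(q)}\prod_{B\in\tau}\kappa_{|B|},
\end{equation}
where $\NC(q)$ is the set of noncrossing partitions of $[q]=\{1,\dots,q\}$. This law depends only on the eigenvalues of the factors. Our second theorem says exactly when it is the limit.

\begin{thm}\label{thm:sym}
Under Assumptions \ref{ass:dim} and \ref{ass:sym}, $\mu_n$ converges weakly in probability to $\mu_\kappa$ if and only if
\begin{align}
\prod_{\ell=1}^k\Big(\frac1n\sum_{i}\big(A_\ell^{[r]}\big)_{ii}^2\Big)&\to\prod_{\ell=1}^kc_{\ell,r}^2&&\text{for every }r\geqslant1,\label{eq:diag}\\
\min_\ell\ \frac{d_\ell}{n^2}\sum_{i,j}\big(A_\ell^{[r]}\big)_{ij}^4&\to0&&\text{for }r=1\text{ and }r=2 .\label{eq:inc}
\end{align}
In that case the convergence is almost sure.
\end{thm}

Condition \eqref{eq:diag} holds whenever the powers of each factor have constant diagonal, as for circulant matrices. As an example, take $k=2$, $d_1=d_2=d$ a power of two and $n=d^2$, and let $\mathsf H_m$ be the symmetric $m\times m$ Sylvester--Hadamard matrix. With $A_1=A_2=d^{-1/2}\mathsf H_n$, the theorem gives the semicircle law for $n^{-1/2}\,\mathsf H_n\odot\Pi\mathsf H_n\Pi^\top$. With $A_1=A_2=d^{-1/2}\mathsf H_d\otimes\one_d\one_d^\top$, every condition holds except \eqref{eq:inc} for $r=2$, so that condition is not redundant.

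For comparison with earlier work, we record a consequence for independent rows.

\begin{cor}\label{cor:iid}
Suppose Assumption \ref{ass:dim} holds. Let $X_1,\dots,X_k$ be independent, the rows of $X_\ell$ being i.i.d.\ copies of a vector $z_\ell\in\R^{d_\ell}$. Assume that $\Sigma_\ell=\E[z_\ell z_\ell^\top]$ has bounded norm and limiting eigenvalue distribution $\nu_\ell$, and that
\begin{equation}\label{eq:qf}
\frac1{d_\ell}\E\big|z_\ell^\top\Sigma_\ell^rz_\ell-\Tr\Sigma_\ell^{r+1}\big|\to0\qquad\text{for all $\ell$ and all integers $r\geqslant0$.}
\end{equation}
Assume also that $d_1\to\infty$ and that the variables $\langle z_1,v\rangle^2$, over all $n$ and all unit vectors $v$, are uniformly integrable. Then the empirical eigenvalue distribution of $\bigodot_\ell\frac1{d_\ell}X_\ell X_\ell^\top$ converges weakly almost surely to the law with free cumulants $\gamma^{r-1}\prod_\ell\int t^r\dd\nu_\ell$.

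In particular, if every $d_\ell\to\infty$ and each $X_\ell$ has i.i.d.\ entries with a fixed law of mean zero and variance one, the almost sure limit is $\MP$.
\end{cor}

So the fourth moment and the condition on $p/d$ in \cite{AB25} are unnecessary, even for almost sure convergence. This special case is also within reach of the quadratic form criterion of \cite{Yas16}, and the two theorems are our main contribution. The corollary covers the model of \cite{BZ26} when the rows are identically distributed. Indeed, the proof of \cite[Lemma 2.5]{BZ26} gives $\Var(z^\top Bz)\leqslant C\|B\|_F^2$, and one takes $B=\Sigma^r$ and $B=vv^\top$.

\section{Proof of the main results}

We use the method of moments. After two lemmas on graph sums, Proposition \ref{prop:mom} writes the expected moments as sums over partitions. Propositions \ref{prop:nc} and \ref{prop:cross} evaluate the noncrossing and crossing terms. They show that the first deviation from \eqref{eq:momcum} is a sum of nonnegative quantities, which is why our conditions are necessary. Proposition \ref{prop:conc} gives concentration, and Proposition \ref{prop:trunc} is the truncation needed for arbitrary Gram matrices.

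The expansion in graph sums and their injective versions is the one used in traffic probability \cite{Mal20}. The role of cactus graphs is familiar from that theory and from \cite{MMP21}. Operator norm bounds for graph sums \cite{MS12} are too weak at our scale. We use two edge-disjoint spanning trees instead, a device that also appears in the study of band matrices \cite{YYY21}.

Throughout, $C$ denotes constants independent of $n$, and every statement remains valid along a subsequence of values of $n$.

\medskip
Let $\mathcal I$ be a finite set and $\theta>0$, both depending on $n$. A real matrix $J$ indexed by $\mathcal I$ is \emph{admissible} if
\[
\max_{x,y}|J_{xy}|+\theta\|J\|+\max_x\theta\sum_y\big(J_{xy}^2+J_{yx}^2\big)\leqslant C .
\]
We set $J^{[r]}=\theta^{r-1}J^r$ and $\Delta(J)=\frac{\theta}{|\mathcal I|}\sum_{x,y}J_{xy}^4$. The latter is bounded when $J$ is admissible. Note that
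\begin{equation}\label{eq:closure}
J,J'\text{ admissible and }\|T\|\leqslant C\quad\Longrightarrow\quad\theta JTJ'\text{ admissible}.
\end{equation}
Indeed, the rows and columns of $J$ and $J'$ have length at most $C\theta^{-1/2}$, which bounds the entries of $\theta JTJ'$. The other bounds follow from $\|\theta TJ'\|+\|\theta JT\|\leqslant C$. In particular each $J^{[r]}$ is admissible.

We also use the tensor power argument behind the Welch bounds \cite{Wel74}. For real vectors $v_x$, a real matrix $T$ and $\xi=\sum_xv_x^{\otimes4}$,
\begin{equation}\label{eq:tensor}
\sum_{x,y}\langle v_x,Tv_y\rangle^4=\langle\xi,T^{\otimes4}\xi\rangle\leqslant\|T\|^4\|\xi\|^2=\|T\|^4\sum_{x,y}\langle v_x,v_y\rangle^4 .
\end{equation}

A \emph{labelled graph} is a fixed connected multigraph $H=(V,E)$, with loops allowed and all degrees even, in which each edge $e$ is oriented and carries an admissible matrix $J_e$. For $\phi:V\to\mathcal I$ and $e$ going from $u$ to $u'$, write $J_e(\phi)=(J_e)_{\phi(u)\phi(u')}$. We may reverse an edge if we transpose its label. For $u\in V$ and $x\in\mathcal I$, define
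\[
t_{u,x}(H)=\theta^{|V|-1}\sum_{\phi:\,\phi(u)=x}\ \prod_{e\in E}J_e(\phi),\qquad t(H)=\frac1{|\mathcal I|}\sum_{x}t_{u,x}(H).
\]
The second quantity does not depend on $u$.

For $U\subseteq V$, let $E(U)$ be the set of edges with both ends in $U$, and $\partial U$ the set of edges with exactly one end in $U$. The number $|\partial U|$ is even, and it is positive unless $U$ is empty or equal to $V$. We call a nonempty set $U$ \emph{minimal} if $|\partial U|\leqslant2$ and $|\partial U'|\geqslant4$ for every nonempty $U'\subsetneq U$. Every nonempty set with at most two boundary edges contains a minimal set.

\begin{lem}\label{lem:min}
Let $U$ be minimal, let $u\in U$, and set
\[
Z_{u,x}=\theta^{|U|-1}\sum_{\substack{\phi:U\to\mathcal I\\ \phi(u)=x}}\ \prod_{e\in E(U)}|J_e(\phi)| .
\]
Then $\max_xZ_{u,x}\leqslant C$. If $|U|\geqslant2$, then $E(U)$ contains an edge that is not a loop, and every such edge $f$ satisfies $\frac1{|\mathcal I|}\sum_xZ_{u,x}\leqslant C\Delta(J_f)^{1/4}$.
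\end{lem}

\begin{proof}
The case $|U|=1$ is clear, so let $|U|\geqslant2$. By the theorem of Tutte and Nash-Williams \cite[Theorem 2.4.1]{Die17}, a multigraph has two edge-disjoint spanning trees if every partition of its vertices into $h$ parts is crossed by at least $2(h-1)$ edges. In a partition of $U$ into $h\geqslant2$ parts, each part has at least four boundary edges. Hence at least $(4h-2)/2=2h-1$ edges of $E(U)$ cross it. So $E(U)$ contains a non-loop edge, and for any such edge $f$ the graph $(U,E(U)\setminus\{f\})$ has edge-disjoint spanning trees $\mathcal T_1,\mathcal T_2$.

For any spanning tree $\mathcal T$ of $U$, summing successively over leaves other than $u$ gives
\[
\theta^{|U|-1}\sum_{\phi(u)=x}\ \prod_{e\in\mathcal T}J_e(\phi)^2\leqslant C .
\]
Bound the entries on edges outside $\mathcal T_1\cup\mathcal T_2$ by $C$, and apply the Cauchy--Schwarz inequality to the products over the two trees. This gives $Z_{u,x}\leqslant C$.

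For the second bound, let $\eps>0$ and write $J_f=J'+J''$, where $J'$ keeps the entries of modulus at most $\eps$. Since both trees avoid $f$, the contribution of $J'$ is at most $C\eps$. For $J''$, add $f$ to $\mathcal T_1$ and delete another edge of the cycle this creates. The new spanning tree $\mathcal T_1'$ contains $f$ and is disjoint from $\mathcal T_2$. Summing over leaves until only $f$ remains,
\[
\frac{\theta^{|U|-1}}{|\mathcal I|}\sum_\phi J''(\phi)^2\prod_{e\in\mathcal T_1'\setminus\{f\}}J_e(\phi)^2\leqslant\frac{C\theta}{|\mathcal I|}\sum_{x,y}(J''_{xy})^2\leqslant\frac{C\Delta(J_f)}{\eps^2}.
\]
By Cauchy--Schwarz, the contribution of $J''$ is at most $C\Delta(J_f)^{1/2}/\eps$. Take $\eps=\Delta(J_f)^{1/4}$, the case $J_f=0$ being trivial.
\end{proof}

Suppose that $U\neq V$ is minimal, so that $\partial U=\{e,e'\}$. Orient $e$ into $U$, ending at $u$, and $e'$ out of $U$, starting at $u'$, where $u=u'$ is allowed. Set
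\[
T_{xy}=\theta^{|U|-1}\sum_{\substack{\phi:U\to\mathcal I\\ \phi(u)=x,\ \phi(u')=y}}\ \prod_{g\in E(U)}J_g(\phi).
\]
By Lemma \ref{lem:min}, the rows and columns of $T$ have bounded $\ell^1$ norms, so $\|T\|\leqslant C$ by Schur's test. To \emph{contract} $U$ is to delete it and join the outer ends of $e$ and $e'$ by a new edge labelled $\theta J_eTJ_{e'}$. The new graph is connected with even degrees, and its labels are admissible by \eqref{eq:closure}. Contraction amounts to carrying out the sum over $\phi|_U$. It therefore preserves $t$, and $t_{w,x}$ for every $w\notin U$.

\begin{lem}\label{lem:graph}
Let $H$ be a labelled graph.
\begin{enumerate}
\item[(a)] We have $\max_{u,x}|t_{u,x}(H)|\leqslant C$, and hence $|t(H)|\leqslant C$.
\item[(b)] If $U$ is minimal and $f\in E(U)$ is not a loop, then $|t(H)|\leqslant C\Delta(J_f)^{1/4}$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) If some set has exactly two boundary edges, then this set or its complement avoids $u$, so there is a minimal set avoiding $u$. Contract it and repeat. When the process stops, the whole vertex set is minimal and Lemma \ref{lem:min} applies.

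(b) As long as the complement of $U$ is nonempty, it has two boundary edges, and we contract a minimal subset of it. We end with the graph $(U,E(U))$ and at most one more edge. Bound the entries on that edge by $C$ and apply Lemma \ref{lem:min} to $U$.
\end{proof}

Under \eqref{eq:bounds}, $A_\ell$ is admissible for $(\mathcal I,\theta)=([n],\theta_\ell)$. It follows that
\[
K=A_1\otimes\dots\otimes A_k\quad\text{is admissible for}\quad\mathcal I=[n]^k,\quad\theta=n^{1-k}=\gamma_n\theta_1\cdots\theta_k .
\]
Each of these matrices is always used with its own pair $(\mathcal I,\theta)$. For a partition $\sigma$ of $[q]$, let $H_\sigma$ be obtained from the cycle $1\to2\to\dots\to q\to1$ by identifying the vertices in each block. It is connected with even degrees. Let $t_\ell(\sigma)$ and $t(\sigma)$ be the values of $t(H_\sigma)$ when all edges are labelled $A_\ell$ and $K$ respectively. Then
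\begin{equation}\label{eq:factor}
t(\sigma)=\gamma_n^{|\sigma|-1}\prod_{\ell=1}^kt_\ell(\sigma).
\end{equation}

\begin{prop}\label{prop:mom}
Under Assumption \ref{ass:dim} and the bounds \eqref{eq:bounds}, for every $q\geqslant1$,
\[
m_q:=\E\int x^q\,\dd\mu_n=\sum_\sigma t(\sigma)+o(1),
\]
where the sum is over all partitions of $[q]$. In particular $m_q$ is bounded in $n$.
\end{prop}

\begin{proof}
Let $t_\ell^\circ(\sigma)$ be defined like $t_\ell(\sigma)$, with the sum restricted to injective $\phi$. Sorting the maps $\phi$ by their level sets gives
\[
t_\ell(\sigma)=\sum_{\tau\geqslant\sigma}\theta_\ell^{|\sigma|-|\tau|}\,t^\circ_\ell(\tau),
\]
where $\tau$ runs over the partitions coarser than or equal to $\sigma$. By Lemma \ref{lem:graph}(a) and induction on $|\sigma|$, all $t_\ell^\circ(\sigma)$ are bounded. Therefore $t^\circ_\ell(\sigma)=t_\ell(\sigma)+O(\theta_\ell)$.

Write $M_{ij}=\prod_\ell(A_\ell)_{\pi_\ell(i)\pi_\ell(j)}$ with independent uniform permutations $\pi_\ell$, and expand
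\[
\Tr M^q=\sum_{i_1,\dots,i_q}M_{i_1i_2}M_{i_2i_3}\cdots M_{i_qi_1}.
\]
If $\sigma$ has $v$ blocks, there are $(n)_v=n(n-1)\cdots(n-v+1)$ tuples whose pattern of equalities is $\sigma$. Each $\pi_\ell$ maps the $v$ distinct indices of such a tuple to a uniform $v$-tuple of distinct indices. Thus
\[
m_q=\sum_\sigma\frac{(n)_{|\sigma|}}{n}\prod_{\ell=1}^k\frac{n\,\theta_\ell^{1-|\sigma|}}{(n)_{|\sigma|}}\,t_\ell^\circ(\sigma)=\sum_\sigma\big(1+O(n^{-1})\big)\gamma_n^{|\sigma|-1}\prod_{\ell=1}^kt_\ell^\circ(\sigma).
\]
We conclude with \eqref{eq:factor} and $\theta_\ell\to0$.
\end{proof}

The next two propositions are stated under Assumptions \ref{ass:dim} and \ref{ass:sym}. We have $K^{[r]}=\gamma_n^{r-1}\bigotimes_\ell A_\ell^{[r]}$ and $\frac1{|\mathcal I|}\Tr K^{[r]}\to\kappa_r$. Define
\[
\Gamma_r=\frac1{|\mathcal I|}\sum_{x\in\mathcal I}\big(K^{[r]}_{xx}-\kappa_r\big)^2=\frac1{|\mathcal I|}\sum_{x\in\mathcal I}\big(K^{[r]}_{xx}\big)^2-\kappa_r^2+o(1).
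\]
Then \eqref{eq:diag} says that $\Gamma_r\to0$ for all $r$. Moreover $\Delta(K^{[r]})=\gamma_n^{4r-3}\prod_\ell\Delta(A_\ell^{[r]})$, and each factor is bounded. So \eqref{eq:inc} says that $\Delta(K)\to0$ and $\Delta(K^{[2]})\to0$.

\begin{prop}\label{prop:nc}
Let $r\geqslant1$ and suppose that $\Gamma_s\to0$ for all $1\leqslant s<r$. Then for $q\leqslant2r$,
\[
\sum_{\sigma\in\NC(q)}t(\sigma)=\int x^q\,\dd\mu_\kappa+r\,\Gamma_r\,\one_{q=2r}+o(1).
\]
\end{prop}

\begin{proof}
The Kreweras complement $\sigma\mapsto\sigma^*$ is a bijection of $\NC(q)$ with $|\sigma^*|=q+1-|\sigma|$. If blocks are read as increasing cycles, it is given by $\sigma^*(j)=\sigma^{-1}(j+1)$ \cite[Lectures 9 and 18]{NS06}. Identify $j$ with the edge from $j$ to $j+1$, modulo $q$. The blocks of $\sigma^*$ are then edge-disjoint closed trails covering $H_\sigma$, and their number is the dimension of the cycle space. Hence they are simple cycles and there is no other cycle. In other words, $H_\sigma$ is a cactus (a connected graph in which each edge lies on exactly one cycle), and its cycle lengths are the block sizes of $\sigma^*$.

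Let $H$ be a cactus with at most $2r$ edges, all labelled $K$, and suppose it does not consist of two cycles of length $r$. We claim that $t(H)$ converges to the product of $\kappa_s$ over its cycle lengths $s$. For a single cycle, $t(H)=\frac1{|\mathcal I|}\Tr K^{[s]}\to\kappa_s$. Otherwise, at least two cycles meet the rest of the graph in only one vertex, and one of them has length $s<r$. Let $u$ be its point of attachment and $H'$ the remaining cactus. By Lemma \ref{lem:graph}(a),
\[
t(H)=\frac1{|\mathcal I|}\sum_xK^{[s]}_{xx}\,t_{u,x}(H')=\kappa_s\,t(H')+O\big(\Gamma_s^{1/2}\big).
\]
Since $H'$ has fewer than $2r$ edges, the claim follows by induction.

The excluded cactus occurs only for $q=2r$, and there for the $r$ partitions made of a pair $\{j,j+r\}$ and singletons. Each of these has $t(\sigma)=\frac1{|\mathcal I|}\sum_x(K^{[r]}_{xx})^2=\kappa_r^2+\Gamma_r+o(1)$. Summing over $\sigma$ and using \eqref{eq:momcum} finishes the proof.
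\end{proof}

\begin{prop}\label{prop:cross}
Let $R_q$ be the sum of $t(\sigma)$ over the crossing partitions of $[q]$.
\begin{enumerate}
\item[(a)] We have $R_2=0$ and $R_4=\Delta(K)$.
\item[(b)] If $\Delta(K)\to0$, then $R_6\to0$ and $R_8=2\Delta(K^{[2]})+o(1)$.
\item[(c)] If $\Delta(K)\to0$ and $\Delta(K^{[2]})\to0$, then $R_q\to0$ for every $q$.
\end{enumerate}
\end{prop}

\begin{proof}
For $q\leqslant4$ the only crossing partition is $\{\{1,3\},\{2,4\}\}$. Its graph has two vertices and four parallel edges, which gives (a).

Let $\sigma$ be crossing. There are $j_1<j_2<j_3<j_4$ with $j_1,j_3$ in a block $u$ and $j_2,j_4$ in another block $u'$. The four arcs between these points yield four edge-disjoint paths from $u$ to $u'$ in $H_\sigma$. Contract single vertices with two boundary edges for as long as possible. The four paths persist, so $u$ and $u'$ are never contracted. The resulting graph $H^*$ has at least two vertices, each with at least four boundary edges, and $t(H^*)=t(\sigma)$.

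Each edge of $H^*$ is either \emph{original}, with label $K$, or \emph{composite}, that is, created by a contraction. By induction and $\theta\|K\|\leqslant C$, a composite label has the form $\theta KTK$ with $\|T\|\leqslant C$. Applying \eqref{eq:tensor} to the columns of $\theta^{1/2}K$ gives $\Delta(\theta KTK)\leqslant C\Delta(K^{[2]})$. A minimal set of $H^*$ has at least two vertices, so it contains a non-loop edge. For any such edge $f$, Lemma \ref{lem:graph}(b) gives
\begin{equation}\label{eq:two}
|t(\sigma)|\leqslant C\Delta(K)^{1/4}\ \text{ if $f$ is original},\qquad|t(\sigma)|\leqslant C\Delta(K^{[2]})^{1/4}\ \text{ if $f$ is composite}.
\end{equation}
This proves (c).

For (b), let $q\leqslant8$. Each composite edge has absorbed at least two edges of $H_\sigma$, and if it has absorbed exactly two, its label is $K^{[2]}$. If $H^*$ has no composite edge, then $t(\sigma)\to0$ by \eqref{eq:two}. Otherwise $H^*$ has at most seven edges, hence at most three vertices. Every nonempty proper set of vertices is then a singleton or the complement of one, so the whole vertex set is minimal. By \eqref{eq:two}, $t(\sigma)\to0$ unless all non-loop edges are composite.

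There are at least four non-loop edges, so this last case forces $q=8$, with $H^*$ consisting of two vertices joined by four edges labelled $K^{[2]}$. This happens exactly when the non-singleton blocks of $\sigma$ are $\{1,5\},\{3,7\}$ or $\{2,6\},\{4,8\}$. Both partitions have $t(\sigma)=\Delta(K^{[2]})$.
\end{proof}

Concentration follows from Maurey's martingale argument for permutations \cite{Mau79} and the rank inequality \cite[Theorem A.43]{BS10}. The latter states that the eigenvalue distribution functions of symmetric $n\times n$ matrices $M,M'$ differ by at most $\frac1n\rank(M-M')$.

\begin{prop}\label{prop:conc}
Let $A_1,\dots,A_k$ be any deterministic symmetric matrices. For $f\in C_c^1(\R)$ with $\int|f'|\leqslant1$ and $\eps>0$,
\[
\mathbb P\Big(\Big|\int f\,\dd\mu_n-\E\int f\,\dd\mu_n\Big|>\eps\Big)\leqslant2\exp\Big(-\frac{n\eps^2}{32k}\Big).
\]
Consequently, for a fixed probability measure $\mu$, weak convergence of $\E\mu_n$ to $\mu$ is equivalent to weak convergence of $\mu_n$ to $\mu$ in probability, and also almost surely. The same holds for the matrix $\bigodot_\ell\frac1{d_\ell}X_\ell X_\ell^\top$ when the $kn$ rows of the $X_\ell$ are independent.
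\end{prop}

\begin{proof}
Exchanging two values of one $\pi_\ell$ changes at most two rows and two columns of $M$, so it changes $\int f\dd\mu_n$ by at most $4/n$. Reveal the $kn$ values $\pi_\ell(i)$ one at a time. The conditional laws given two possible outcomes of the next value are coupled by one such exchange. The martingale increments are therefore bounded by $4/n$, and Azuma's inequality gives the bound. For independent rows, reveal the rows instead, each of which affects one row and one column of the product. The equivalences follow from the Borel--Cantelli lemma, applied to a countable family of test functions.
\end{proof}

To treat arbitrary Gram matrices, we remove long rows and large singular directions. For $X\in\R^{n\times d}$ and $\Lambda\geqslant1$, let $D$ be the diagonal matrix with entries $\one_{\|x_i\|^2\leqslant\Lambda d}$, and let $P=\one_{[0,\Lambda]}(S)$. Set
\[
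X^\Lambda=DXP,\qquad\eta_\Lambda(X)=\frac1{nd}\|X-X^\Lambda\|_F^2 .
\]
Since $D$ and $P$ are orthogonal projections,
\begin{equation}\label{eq:eta}
\eta_\Lambda(X)=\frac{\|X\|_F^2-\|X^\Lambda\|_F^2}{nd}\leqslant\frac1{nd}\sum_i\|x_i\|^2\one_{\|x_i\|^2>\Lambda d}+\frac1d\Tr S(I-P).
\end{equation}
A superscript $\Lambda$ marks objects built from the truncated matrices and the same permutations. We have $\|x_i^\Lambda\|^2\leqslant\Lambda d$ and $\|S^\Lambda\|\leqslant\Lambda$, and
\begin{equation}\label{eq:powers}
(A^\Lambda)^{[r]}_{ij}=\frac1d\big\langle x_i^\Lambda,(S^\Lambda)^{r-1}x_j^\Lambda\big\rangle .
\end{equation}
In particular, the matrices $A_\ell^\Lambda$ satisfy \eqref{eq:bounds} with constant $\Lambda^2$.

\begin{prop}\label{prop:trunc}
Suppose Assumption \ref{ass:dim} holds and the $X_\ell$ are deterministic with $\|X_\ell\|_F^2=O(nd_\ell)$. The following hold with $C$ independent of $n$ and $\Lambda$.
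\begin{enumerate}
\item[(a)] The ordered eigenvalues satisfy $\lambda_i(M^\Lambda)\leqslant\lambda_i(M)$, and $\rank(M-M^\Lambda)\leqslant Cn/\Lambda$.
\item[(b)] For every $1$-Lipschitz $f$, $\ \E\big|\int f\dd\mu_n-\int f\dd\mu_n^\Lambda\big|\leqslant C\sum_\ell\eta_\Lambda(X_\ell)^{1/2}$.
\item[(c)] For each factor $X$ and every matrix $B$ with $\|B\|\leqslant1$,
\[
\frac1d\|S-S^\Lambda\|_1+\frac1{nd}\sum_i\big|\langle x_i,Bx_i\rangle-\langle x_i^\Lambda,Bx_i^\Lambda\rangle\big|\leqslant C\eta_\Lambda(X)^{1/2}.
\]
\end{enumerate}
\end{prop}

\begin{proof}
We have $M=WW^\top$, where the $i$-th row of $W$ is the tensor product of the $i$-th rows of the matrices $d_\ell^{-1/2}\Pi_\ell X_\ell$. Moreover $W^\Lambda=\mathcal DW\mathcal P$ with the orthogonal projections $\mathcal D=\prod_\ell\Pi_\ell D_\ell\Pi_\ell^\top$ and $\mathcal P=\bigotimes_\ell P_\ell$. Multiplying by projections cannot increase singular values, which gives the first claim of (a). By Markov's inequality, $\rank(I-D_\ell)\leqslant Cn/\Lambda$ and $\rank(I-P_\ell)\leqslant Cd_\ell/\Lambda$. Hence
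\[
\rank(M-M^\Lambda)\leqslant2\rank(I-\mathcal D)+\rank(I-\mathcal P)\leqslant C\,\frac{n+d_1\cdots d_k}{\Lambda}\leqslant\frac{Cn}\Lambda .
\]

For matrices $F,G$ of the same size,
\begin{equation}\label{eq:FG}
\|FF^\top-GG^\top\|_1\leqslant\big(\|F\|_F+\|G\|_F\big)\|F-G\|_F .
\end{equation}
By independence of the permutations, $\frac1n\E\|W\|_F^2=\prod_\ell\frac1{nd_\ell}\|X_\ell\|_F^2$. As $W$ is linear in each $X_\ell$, replacing the factors one at a time gives $\frac1n\E\|W-W^\Lambda\|_F^2\leqslant C\sum_\ell\eta_\Lambda(X_\ell)$. Now (b) follows from \eqref{eq:FG}, Cauchy--Schwarz, and Lidskii's inequality $\sum_i|\lambda_i(M)-\lambda_i(M^\Lambda)|\leqslant\|M-M^\Lambda\|_1$. For (c), apply \eqref{eq:FG} to $X^\top,(X^\Lambda)^\top$ and to each pair $x_i,x_i^\Lambda$, and use Cauchy--Schwarz in $i$.
\end{proof}

We can now prove the main results, starting with the one for symmetric factors.

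\begin{proof}[Proof of Theorem \ref{thm:sym}]
By Proposition \ref{prop:conc}, it is enough to consider $\E\mu_n$. All its moments are bounded by Proposition \ref{prop:mom}, and $\mu_\kappa$ has compact support. So $\E\mu_n\to\mu_\kappa$ if and only if $\delta_q:=m_q-\int x^q\dd\mu_\kappa\to0$ for every $q$.

If \eqref{eq:diag} and \eqref{eq:inc} hold, this follows from Propositions \ref{prop:mom}, \ref{prop:nc} and \ref{prop:cross}(c).

Conversely, suppose that $\delta_q\to0$ for all $q$. The same propositions give, in this order,
\begin{gather*}
\delta_2=\Gamma_1+o(1),\qquad\delta_4=2\Gamma_2+\Delta(K)+o(1),\qquad\delta_6=3\Gamma_3+o(1),\\
\delta_8=4\Gamma_4+2\Delta(K^{[2]})+o(1),\qquad\delta_{2r}=r\Gamma_r+o(1)\quad\text{for }r\geqslant5 .
\end{gather*}
At each step the displayed terms are nonnegative, so they tend to zero, and this supplies the hypotheses for the next step. We obtain \eqref{eq:diag} and \eqref{eq:inc}.
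\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gram}]
In the first three steps the $X_\ell$ are deterministic. By Proposition \ref{prop:conc}, we must show that $\E\mu_n\to\MP$ if and only if \eqref{eq:crit} holds.

\smallskip
\emph{Step 1: convergence forces $\alpha,\beta\to0$.} Suppose that $\E\mu_n\to\MP$, and fix a large $\Lambda$. In this step $C$ does not depend on $\Lambda$, and $o(1)$ refers to $n\to\infty$. The first two moments of $\MP$ are $1$ and $1+\gamma$. By Proposition \ref{prop:trunc}(a) and the rank inequality,
\[
m_1^\Lambda\geqslant\E\int\min(x,\lambda_+)\,\dd\mu_n^\Lambda\geqslant\E\int\min(x,\lambda_+)\,\dd\mu_n-\frac C\Lambda=1-\frac C\Lambda+o(1).
\]
The comparison of eigenvalues also gives $m_2^\Lambda\leqslant\E\int\min(x,L)^2\dd\mu_n+m_4^\Lambda/L^2$ for every $L>0$. By Proposition \ref{prop:mom}, $m_4^\Lambda$ is bounded in $n$. Letting $n\to\infty$ and then $L\to\infty$, we find $\limsup m_2^\Lambda\leqslant1+\gamma$. Set
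\[
a_\ell=\frac1n\sum_i(A_\ell^\Lambda)_{ii}=\frac1{d_\ell}\Tr S_\ell^\Lambda,\qquad b_\ell=\frac1n\sum_i(A_\ell^\Lambda)_{ii}^2,\qquad b'_\ell=\frac1{d_\ell}\Tr(S_\ell^\Lambda)^2 .
\]
We have $m_1^\Lambda=\prod_\ell a_\ell$ and $a_\ell\leqslant1+o(1)$. Hence $a_\ell\geqslant1-C/\Lambda+o(1)$, and \eqref{eq:eta} gives $\eta_\Lambda(X_\ell)\leqslant C/\Lambda+o(1)$. By Proposition \ref{prop:mom},
\[
\prod_\ell b_\ell+\gamma\prod_\ell b_\ell'=m_2^\Lambda+o(1)\leqslant1+\gamma+o(1).
\]
Since $b_\ell,b'_\ell\geqslant a_\ell^2\geqslant1-C/\Lambda+o(1)$ for every $\ell$, this forces $b_\ell,b'_\ell\leqslant1+C/\Lambda+o(1)$. Therefore
\[
\alpha(X_\ell^\Lambda)^2+\beta(X_\ell^\Lambda)^2\leqslant(b_\ell-2a_\ell+1)+(b'_\ell-2a_\ell+1)\leqslant\frac C\Lambda+o(1).
\]
Proposition \ref{prop:trunc}(c) now gives $\limsup\big(\alpha(X_\ell)+\beta(X_\ell)\big)\leqslant C\Lambda^{-1/2}$. We let $\Lambda\to\infty$.

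\smallskip
\emph{Step 2: reduction to Theorem \ref{thm:sym}.} For both implications we may now assume that $\alpha(X_\ell)\to0$ and $\beta(X_\ell)\to0$ for all $\ell$. Take $\Lambda=2$, mark the truncated objects with a hat, and drop the index $\ell$. By \eqref{eq:eta}, $\eta_2(X)\leqslant2\alpha(X)+2\beta(X)\to0$. By Proposition \ref{prop:trunc}, we may replace $\mu_n$ by $\hat\mu_n$, and $\alpha(\hat X),\beta(\hat X)\to0$. By \eqref{eq:powers} and $\|\hat S\|\leqslant2$,
\[
\frac1n\sum_i\big|\hat A^{[r]}_{ii}-1\big|\leqslant\alpha(\hat X)+\frac1d\Tr\big(\hat S\,|\hat S^{r-1}-I|\big)\leqslant\alpha(\hat X)+C\beta(\hat X)\to0 .
\]
These diagonal entries are bounded, so Assumption \ref{ass:sym} and \eqref{eq:diag} hold with $c_{\ell,r}=1$. In particular $\mu_\kappa=\MP$. By \eqref{eq:tensor} and \eqref{eq:powers}, $\Delta(\hat A^{[2]})\leqslant16\Delta(\hat A)$. Theorem \ref{thm:sym} thus shows that $\E\mu_n\to\MP$ if and only if $\min_\ell\Delta(\hat A_\ell)\to0$.

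\smallskip
\emph{Step 3: the incoherence condition.} We show that, along any subsequence, $\Delta(\hat A)\to0$ if and only if $\chi(X)\to0$. This suffices, since we can split the sequence according to which $\ell$ attains the minimum.

Let $v_i=x_i/\|x_i\|$, with $v_i=0$ if $x_i=0$. Then
\[
\frac1n\sum_i\|v_i-d^{-1/2}\hat x_i\|^2\leqslant2\alpha(X)+2\eta_2(X)\to0 .
\]
So there is a set $G$ of $n-o(n)$ indices on which $\|v_i-d^{-1/2}\hat x_i\|\to0$ uniformly. For every $j\in[n]$ we have $\frac1d\sum_i\langle\hat x_i,v_j\rangle^2\leqslant2n/d$. Hence, for fixed $\eps>0$ and large $n$,
\begin{equation}\label{eq:count}
\#\{i\in G:|\langle v_i,v_j\rangle|>\eps\}\leqslant\frac{8n}{d\eps^2}\qquad\text{for every }j\in[n].
\end{equation}
Let $Q(\eps)=\frac d{n^2}\#\{(i,j)\in G^2:|\langle v_i,v_j\rangle|>\eps\}$.

By definition, $\chi(X)\to0$ if and only if, for each $\eps$, $\frac dnN_i(\eps)\to0$ in probability for a uniform index $i$. The indices $i\notin G$ have vanishing probability. By \eqref{eq:count}, only $o(n^2/d)$ of the pairs counted have $i\in G$ and $j\notin G$, so these can be discarded too. What remains of $\frac dnN_i(\eps)$ has mean $Q(\eps)$, and it is at most $8/\eps^2$ by \eqref{eq:count}. Thus $\chi(X)\to0$ if and only if $Q(\eps)\to0$ for every $\eps$.

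On the other hand, $|\hat A_{ij}|\leqslant2$ and $\frac dn\sum_j\hat A_{ij}^2\leqslant4$, so the pairs outside $G^2$ contribute $o(1)$ to $\Delta(\hat A)$. On $G^2$ we have $\hat A_{ij}=\langle v_i,v_j\rangle+o(1)$ uniformly. For large $n$ it follows that
\[
(\eps/2)^4\,Q(\eps)\leqslant\Delta(\hat A)\leqslant16\,Q(\eps)+16\eps^2+o(1).
\]
So $\Delta(\hat A)\to0$ is also equivalent to $Q(\eps)\to0$ for every $\eps$.

\smallskip
\emph{Step 4: random factors.} The bound of Proposition \ref{prop:conc} holds conditionally on the $X_\ell$. Hence $\mu_n\to\MP$ in probability if and only if $\E[\mu_n\,|\,X_1,\dots,X_k]\to\MP$ in probability. A sequence converges in probability if and only if every subsequence has a further subsequence converging almost surely to the same limit. Applying the deterministic result along such subsequences gives both implications.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:iid}]
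The rows are exchangeable, so we may insert the permutations. By Proposition \ref{prop:conc}, it suffices to find the limit of $\E\mu_n$. Fix $\Lambda\geqslant1$ with $\Lambda\geqslant2\|\Sigma_\ell\|$ for all $n$ and $\ell$, and drop the index $\ell$. By \eqref{eq:qf} with $r=0$,
\[
\zeta:=\frac1d\E\big[\|z\|^2\one_{\|z\|^2>\Lambda d}\big]\leqslant\frac2d\E\big|\|z\|^2-\Tr\Sigma\big|\to0 .
\]
Split each $x_ix_i^\top$ according to whether $\|x_i\|^2\leqslant\Lambda d$. For the bounded part, use independence and $\|\cdot\|_1\leqslant\sqrt d\,\|\cdot\|_F$. This gives
\[
\frac1d\E\|S-\Sigma\|_1\leqslant2\zeta+\Lambda\sqrt{d/n}\to0 .
\]
The choice of $\Lambda$ implies $\Tr S(I-P)\leqslant2\Tr(S-\Sigma)(I-P)\leqslant2\|S-\Sigma\|_1$. By \eqref{eq:eta} and Proposition \ref{prop:trunc}(c), $\eta_\Lambda(X)\to0$ and $\frac1d\|S^\Lambda-\Sigma\|_1\to0$ in probability.

In \eqref{eq:powers} with $i=j$, replace $(S^\Lambda)^{r-1}$ by $\Sigma^{r-1}$. The absolute error, averaged over $i$, is at most
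\[
\frac\Lambda d\|(S^\Lambda)^{r-1}-\Sigma^{r-1}\|_1\leqslant\frac Cd\|S^\Lambda-\Sigma\|_1 .
\]
Proposition \ref{prop:trunc}(c) and \eqref{eq:qf} then show that $\frac1n\sum_i\big|(A^\Lambda)^{[r]}_{ii}-\int t^r\dd\nu\big|\to0$ in probability for every $r\geqslant1$.

Now consider the first factor. By \eqref{eq:tensor}, $\Delta(A^\Lambda)$ and $\Delta((A^\Lambda)^{[2]})$ are at most $\Lambda^4\Delta(DAD)$. Let $x_1,x_2$ be its first two rows and $\omega=\langle x_1,x_2/\|x_2\|\rangle^2$, with $\omega=0$ if $x_2=0$. The variables $\omega$ are uniformly integrable, by independence of the rows. Since $(DAD)_{12}^2\leqslant\min(\Lambda\omega/d,\Lambda^2)$,
\[
\E\,\Delta(DAD)\leqslant\frac dn\Lambda^4+\E\big[\Lambda\omega\min(\Lambda\omega/d,\Lambda^2)\big]\to0 .
\]

Every subsequence has a further subsequence along which all these limits hold almost surely. Along it, Theorem \ref{thm:sym} and Proposition \ref{prop:trunc}(b) apply conditionally on the $X_\ell$, with $c_{\ell,r}=\int t^r\dd\nu_\ell$. Dominated convergence gives the claimed limit of $\E\mu_n$.

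For i.i.d.\ entries, \eqref{eq:qf} is the law of large numbers in $L^1$. Given $\eps>0$, write each entry as a bounded centered variable plus a centered variable of variance at most $\eps$. Then, uniformly in $n$ and in the unit vector $v$, $\langle z,v\rangle$ is the sum of a variable with bounded fourth moment and one with second moment at most $\eps$. This gives the required uniform integrability.
\end{proof}

\begin{thebibliography}{MMP21}\small

\bibitem[AB25]{AB25} S.~Abou Assaly and L.~Benigni, \emph{Eigenvalue distribution of the Hadamard product of sample covariance matrices in a quadratic regime}, arXiv:2502.12374 (2025).

\bibitem[AHH12]{AHH12} A.~Ambainis, A.~W.~Harrow and M.~B.~Hastings, \emph{Random tensor theory: extending random matrix theory to mixtures of random product states}, Comm. Math. Phys. 310 (2012).

\bibitem[BS10]{BS10} Z.~Bai and J.~W.~Silverstein, \emph{Spectral analysis of large dimensional random matrices}, 2nd ed., Springer, 2010.

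\bibitem[BZ08]{BZ08} Z.~Bai and W.~Zhou, \emph{Large sample covariance matrices without independence structures in columns}, Statist. Sinica 18 (2008).

\bibitem[BP25]{BP25} L.~Benigni and E.~Paquette, \emph{Eigenvalue distribution of the neural tangent kernel in the quadratic scaling}, arXiv preprint (2025).

\bibitem[BZ26]{BZ26} L.~Benigni and Z.~Zaklani, \emph{Hadamard product of independent random sample covariance matrices with correlation structure}, arXiv:2601.08041 (2026).

\bibitem[BM14]{BM14} A.~Bose and S.~S.~Mukherjee, \emph{Bulk behavior of Schur--Hadamard products of symmetric random matrices}, Random Matrices Theory Appl. 3 (2014).

\bibitem[CYY22]{CYY22} B.~Collins, J.~Yao and W.~Yuan, \emph{On spectral distribution of sample covariance matrices from large dimensional and large $k$-fold tensor products}, Electron. J. Probab. 27 (2022).

\bibitem[Die17]{Die17} R.~Diestel, \emph{Graph theory}, 5th ed., Springer, 2017.

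\bibitem[HZG17]{HZG17} M.~Haikin, R.~Zamir and M.~Gavish, \emph{Random subsets of structured deterministic frames have MANOVA spectra}, Proc. Natl. Acad. Sci. USA 114 (2017).

\bibitem[JGH18]{JGH18} A.~Jacot, F.~Gabriel and C.~Hongler, \emph{Neural tangent kernel: convergence and generalization in neural networks}, Adv. Neural Inf. Process. Syst. 31 (2018).

\bibitem[Kun23]{Kun23} D.~Kunisky, \emph{Generic MANOVA limit theorems for products of projections}, arXiv:2301.09543 (2023).

\bibitem[MM26]{MM26} R.~Ma and T.~Misiakiewicz, \emph{The anisotropic local law for sample covariance matrices under quadratic-form concentration}, arXiv:2609.09440 (2026).

\bibitem[MMP21]{MMP21} M.~Magsino, D.~G.~Mixon and H.~Parshall, \emph{Kesten--McKay law for random subensembles of Paley equiangular tight frames}, Constr. Approx. 53 (2021).

\bibitem[Mal20]{Mal20} C.~Male, \emph{Traffic distributions and independence: permutation invariant random matrices and the three notions of independence}, Mem. Amer. Math. Soc. 267 (2020), no.~1300.

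\bibitem[MP67]{MP67} V.~A.~Marchenko and L.~A.~Pastur, \emph{Distribution of eigenvalues for some sets of random matrices}, Math. USSR-Sb. 1 (1967).

\bibitem[Mau79]{Mau79} B.~Maurey, \emph{Construction de suites sym\'etriques}, C. R. Acad. Sci. Paris 288 (1979).

\bibitem[MS12]{MS12} J.~A.~Mingo and R.~Speicher, \emph{Sharp bounds for sums associated to graphs of matrices}, J. Funct. Anal. 262 (2012).

\bibitem[NS06]{NS06} A.~Nica and R.~Speicher, \emph{Lectures on the combinatorics of free probability}, Cambridge University Press, 2006.

\bibitem[Wel74]{Wel74} L.~R.~Welch, \emph{Lower bounds on the maximum cross correlation of signals}, IEEE Trans. Inform. Theory 20 (1974).

\bibitem[Wis28]{Wis28} J.~Wishart, \emph{The generalised product moment distribution in samples from a normal multivariate population}, Biometrika 20A (1928).

\bibitem[YYY21]{YYY21} F.~Yang, H.-T.~Yau and J.~Yin, \emph{Delocalization and quantum diffusion of random band matrices in high dimensions I: self-energy renormalization}, arXiv preprint (2021).

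\bibitem[Yas16]{Yas16} P.~Yaskov, \emph{Necessary and sufficient conditions for the Marchenko--Pastur theorem}, Electron. Commun. Probab. 21 (2016).

\end{thebibliography}
\end{document}
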